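# LOCAL VERSUS GLOBAL WEAK SHARP MINIMA FOR CONVEX PROBLEMS WITH BOUNDED SOLUTION SETS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty bounded closed convex subset of a Banach space. We ask when local weak sharp minima at all points of $S$, with radii and moduli depending on the point, force global weak sharp minima for every convex problem with solution set $S$. Suppose that the space is superreflexive, or that $S$ is weakly compact and separable. We prove that this property holds if and only if, for each $\delta>0$, the tangent cones of $S$ based in finitely many balls of radius $\delta$ form a linearly regular family with intersection $S$. This criterion is sufficient for all $S$ exactly in reflexive spaces, and it fails to be necessary in some nonseparable reflexive space. The property cannot be reduced to a compact set of test points: in every infinite-dimensional separable Banach space, it holds for a convex body on which no $\sigma$-compact set of test points suffices.

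**Key words.** weak sharp minima, error bounds, linear regularity, infinite optimization problems, reflexivity

**AMS subject classifications.** 49J52, 46N10, 46B10, 90C25

## 1. Introduction.

Let $X\ne\{0\}$ be a real Banach space, $\Omega\subseteq X$ a closed convex set, and $Y$ an index set. Given proper, lower semicontinuous (lsc) convex functions $f$ and $\phi_y$ on $X$, consider the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\Omega,\\ &\phi_y(x)\le0,\quad\forall y\in Y.\end{array}\tag{1.1}$$

Throughout the paper,

- the solution set $S$ is nonempty and bounded.

Let $\bar f$ be the optimal value, and put
$$\hat f:=f-\bar f+\sup_{y\in Y}[\phi_y]_++\mathrm d_\Omega .$$
In the terminology of [16, 25], the problem has the *global weak sharp minima property* if $\hat f\ge\alpha\mathrm d_S$ on $X$ for some $\alpha>0$. It has the *local* property at $z\in S$ if such an inequality holds on a ball about $z$. Estimates of this type are used in sensitivity analysis and in convergence proofs for algorithms; see [5, 6].

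Li, Meng, Peng, Hu and Yao [16] characterize the local, bounded and global properties by the inclusion $\alpha\mathbb B^*\cap\mathrm N_S(z)\subseteq\partial\hat f(z)$. Their three characterizations differ in how $\alpha$ may depend on $z$, and it is natural to ask when this difference matters. In finite dimensions, Burke and Deng [5, section 6] obtained the following answer, which we state for bounded $S$.

**Theorem 1.1.** *If $\dim X<\infty$, then problem (1.1) has the global weak sharp minima property if and only if it has the local property at each point of $S$.*

The proof is a finite covering argument, and it works whenever $S$ is compact. Compactness also underlies recent results of this kind, such as those in [17]. In Banach spaces, Zheng and Ng [24] reduced global error bounds to conditions on a recession core of $S$, but with one constant common to all points of the core. To our knowledge, the sets for which no common constant is needed have not been described.

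The approach of [16] treats a closed convex subset of a level set as a datum in its own right. Accordingly, we fix $S$ and let the problem vary. We say that $S$ has the *local-to-global property* if the conclusion of Theorem 1.1 holds for all problems with solution set $S$. Our main result, contained in Theorem 3.6, is the following.

**Theorem 1.2.** *Suppose that $X$ is superreflexive (e.g., a Hilbert space), or that $S$ is weakly compact and separable. Then $S$ has the local-to-global property if and only if, for each $\delta>0$, there are a finite set $F\subseteq S$ and $c>0$ such that*
$$c\,\mathrm d_S(x)\le\sup_{z\in S\cap(F+\delta\mathbb B)}\mathrm d_{z+\mathrm T_S(z)}(x)\quad\text{for each }x\in X.\tag{1.2}$$

For bounded convex bodies in reflexive spaces, the criterion becomes a condition on segments in the boundary. In infinite dimensions it excludes all such bodies that are smooth or strictly convex (Theorem 3.7 and Corollary 3.8). On the other hand, bounded sets in atomless $L_p$, $1\le p<\infty$, given by convex pointwise constraints and finitely many linear equations satisfy (1.2) with any singleton $F\subseteq S$. For these sets, the local property at one solution implies the global one (Theorem 4.2).

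Three constructions mark the limits of Theorem 1.2.

- In every infinite-dimensional separable Banach space, some convex body has the local-to-global property, although checking the local property on a $\sigma$-compact subset is never enough (Theorem 4.4).
- In every nonreflexive space, the criterion fails to be sufficient (Theorem 4.5).
- In some nonseparable reflexive space, it fails to be necessary (Theorem 4.6).

The difficulty in the sufficiency proof is that the finite sets for different $\delta$ are unrelated, while the local radii of a given function may be too small at all their points. We overcome it by an averaging principle (Proposition 3.4), which produces one functional that almost supports $S$ at points chosen on several scales. Mazur's theorem then combines the scales.

Section 2 collects the preliminary facts. The characterizations are proved in section 3. Section 4 returns to problem (1.1) and contains the application to $L_p$ and the three constructions.

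## 2. Notation and preliminary results.

The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^*$, and $\mathbb B(x,r):=x+r\mathbb B$. We write cl, co and bd for closure, convex hull and boundary, and $\mathbb N:=\{1,2,\dots\}$. A *convex body* is a bounded closed convex set with nonempty interior. Standard facts on Banach spaces can be found in [10].

From now on, $S$ is a nonempty bounded closed convex set. Its distance function, support function, normal cones and closed tangent cones are denoted by $\mathrm d_S$, $\sigma_S$, $\mathrm N_S(z)$ and $\mathrm T_S(z)$. Open subsets of $S$ are understood in the relative norm topology. Let $\mathcal F(S)$ be the class of proper lsc convex functions on $X$ that vanish on $S$. For $z\in S$, $A\subseteq S$ and $\delta>0$, put
$$\tau(x,z):=\mathrm d_{z+\mathrm T_S(z)}(x),\qquad \rho_A(x):=\sup_{z\in A}\tau(x,z),\qquad A_\delta:=S\cap(A+\delta\mathbb B),$$
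with $\rho_\emptyset:=0$. The function $\rho_A$ is convex and 1-Lipschitz, and $0\le\rho_A\le\mathrm d_S$. We shall use the standard formulas (see [5, 23])
$$\tau(x,z)=\max_{u\in\mathrm N_S(z)\cap\mathbb B^*}\langle u,x-z\rangle=\inf_{t>0}\frac{\mathrm d_S(z+t(x-z))}{t},\tag{2.1}$$
where the infimum is also the limit as $t\downarrow0$, and
$$\mathrm d_S(x)=\max_{u\in\mathbb B^*}\big(\langle u,x\rangle-\sigma_S(u)\big).\tag{2.2}$$

The next three lemmas are known in essence; compare [4, 5, 24].

**Lemma 2.1.** *Let $u\in\mathbb B^*$, $w\in S$ and $\varepsilon>0$ satisfy $\sigma_S(u)-\langle u,w\rangle\le\varepsilon^2$. Then there is $z\in S\cap\mathbb B(w,\varepsilon)$ such that*
$$(1+\varepsilon)\tau(x,z)\ge\langle u,x\rangle-\sigma_S(u)-\varepsilon\|x-z\|\quad\text{for each }x\in X.$$

*Proof.* The Brøndsted–Rockafellar theorem [4], applied to the indicator function of $S$, gives $z\in S\cap\mathbb B(w,\varepsilon)$ and $v\in\mathrm N_S(z)$ with $\|v-u\|\le\varepsilon$. Use $v/(1+\varepsilon)$ in (2.1). □

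**Lemma 2.2.** *One has $\rho_S=\mathrm d_S$. If $z_0\in S$ and $S\cap\mathbb B(z_0,3r)\subseteq A\subseteq S$, then $\rho_A=\mathrm d_S$ on $\mathbb B(z_0,r)$.*

*Proof.* Let $x\notin S$, let $u$ attain the maximum in (2.2), and take $w\in S$ with $\|x-w\|\le\mathrm d_S(x)+\varepsilon^2$. Lemma 2.1 gives $z\in S$ with
$$\|x-z\|\le\mathrm d_S(x)+\varepsilon+\varepsilon^2,\qquad (1+\varepsilon)\tau(x,z)\ge\mathrm d_S(x)-\varepsilon\|x-z\|.$$
If $x\in\mathbb B(z_0,r)$, then $z\in\mathbb B(z_0,3r)$ for small $\varepsilon$. Let $\varepsilon\downarrow0$. □

**Lemma 2.3.** *Let $f\in\mathcal F(S)$, $\alpha>0$ and $q\ge1$.*

(i) *If $z\in S$ and $f\ge\alpha\mathrm d_S^q$ on $\mathbb B(z,r)$, then $f(x)\ge\alpha t^{q-1}\tau(x,z)^q$ whenever $t\in(0,1]$ and $t\|x-z\|\le r$.*

(ii) *If $f\ge\alpha\mathrm d_S$ on $S+\mathbb B$, then $f\ge\alpha\mathrm d_S$ on $X$.*

*Proof.* By convexity and (2.1), $tf(x)\ge f(z+t(x-z))\ge\alpha t^q\tau(x,z)^q$. This proves (i). Assertion (ii) follows from (i) with $q=1$ and from $\rho_S=\mathrm d_S$. □

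**Remark 2.4.** We assume completeness because Lemma 2.2 fails without it. Incomplete normed spaces may contain bounded closed convex sets with no support points [11]. For such a set, $\rho_S=0$, and $\mathrm d_S^2$ satisfies the normal cone inclusion at every point of $S$ without having weak sharp minima. Thus [16, Theorem 3.6(I)], which is stated for all normed spaces, needs a further assumption. We do not use that theorem.

## 3. The local-to-global property for convex optimization problems.

Let $f\in\mathcal F(S)$ and $q\ge1$. We call $f$ *locally sharp of order $q$* at $z\in S$ if $f\ge\alpha\mathrm d_S^q$ on some ball about $z$ for some $\alpha>0$. We call it *boundedly sharp of order $q$* if such an inequality holds on each bounded set, with $\alpha$ depending on the set. The order is omitted when $q=1$. Finally, $f$ is *globally sharp* if $f\ge\alpha\mathrm d_S$ on $X$ for some $\alpha>0$. By Lemma 2.3(ii), bounded and global sharpness coincide.

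**Definition 3.1.** (a) $S$ has the *local-to-global property* if each $f\in\mathcal F(S)$ that is locally sharp at every point of $S$ is globally sharp.

(b) A set $A\subseteq S$ is *controlling*, with constant $c>0$, if $\rho_A\ge c\,\mathrm d_S$ on $X$.

**Remark 3.2.** Item (a) agrees with the definition in section 1; see Proposition 4.1. Item (b) says that the cones $z+\mathrm T_S(z)$, $z\in A$, have intersection $S$ and are linearly regular (cf. [1]). Both notions are unchanged by an equivalent renorming.

The characterization rests on three propositions. The first also shows that the same class of sets arises for quadratic growth and for every other order.

**Proposition 3.3.** *For each $q\ge1$, the following statements are equivalent:*

(i) *Each $f\in\mathcal F(S)$ that is locally sharp of order $q$ at every point of $S$ is boundedly sharp of order $q$.*

(ii) *Each increasing sequence of open sets covering $S$ has a controlling member.*

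*Proof.* Assume (ii), and let $f$ be locally sharp of order $q$ at every point. Let $U_n$ be the interior in $S$ of
$$\{z\in S\mid f\ge\mathrm d_S^q/n\text{ on }\mathbb B(z,1/n)\}.$$
These sets increase and cover $S$, so some $U_n$ is controlling, with a constant $c$. Given a bounded set $D$, choose $t\in(0,1]$ with $t\|x-z\|\le1/n$ for all $x\in D$ and $z\in S$. Lemma 2.3(i) gives $f\ge t^{q-1}c^q\mathrm d_S^q/n$ on $D$.

Conversely, let $(U_n)$ be an increasing open cover with no controlling member. Define
$$g:=\sum_{n=1}^\infty2^{-n}\rho_{U_n}.\tag{3.1}$$
This function is convex, nonnegative and 1-Lipschitz. By Lemma 2.2, its zero set is $S$ and it is locally sharp at every point of $S$. For each $m$ we have $g\le\rho_{U_m}+2^{-m}\mathrm d_S$, so $\inf_{X\setminus S}g/\mathrm d_S=0$. By Lemma 2.3(ii), the infimum over $(S+\mathbb B)\setminus S$ is zero too. Hence $g^q$ violates (i). □

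The second proposition is the averaging principle. Fix $n\in\mathbb N$ and $c>0$. A *selection rule* defines *admissible* tuples recursively, starting from the empty tuple. To each admissible $(w_1,\dots,w_{j-1})$, $j\le n$, it assigns a set $A(w_1,\dots,w_{j-1})\subseteq S$ that is controlling with constant $c$. The tuple $(w_1,\dots,w_j)$ is then admissible exactly when $w_j$ lies in this set.

**Proposition 3.4.** *Suppose that $E\subseteq S$ meets $\mathrm{co}\{w_1,\dots,w_n\}$ for every admissible $n$-tuple of a selection rule. Then $E_\eta$ is controlling with constant $c^n$ for each $\eta>0$.*

*Proof.* Fix $x\notin S$ and $\theta,t\in(0,1)$. Put $x_0:=x$. For $j=1,\dots,n$, choose $w_j\in A(w_1,\dots,w_{j-1})$ with $\tau(x_{j-1},w_j)\ge\theta c\,\mathrm d_S(x_{j-1})$, and set
$$x_j:=(1-t)w_j+tx_{j-1}.$$
By (2.1), $\mathrm d_S(x_j)\ge t\theta c\,\mathrm d_S(x_{j-1})$.

Let $u\in\mathbb B^*$ attain the maximum in (2.2) at $x_n$, and put $h:=\langle u,\cdot\rangle-\sigma_S(u)$. Since $h$ is affine,
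$$(\theta c)^n\mathrm d_S(x)\le t^{-n}h(x_n)=h(x)+(1-t)\sum_{j=1}^nt^{-j}h(w_j).$$
Here $h(w_j)\le0$ and $h(x)\le\mathrm d_S(x)$. Consequently,
$$h(x)\ge(\theta c)^n\mathrm d_S(x)\quad\text{and}\quad -h(w_j)\le\varepsilon^2:=\frac{t\,\mathrm d_S(x)}{1-t}\quad\text{for each }j.$$
Take $w\in E\cap\mathrm{co}\{w_1,\dots,w_n\}$. Then $-h(w)\le\varepsilon^2$. If $\varepsilon\le\eta$, Lemma 2.1 yields
$$(1+\varepsilon)\rho_{E_\eta}(x)\ge(\theta c)^n\mathrm d_S(x)-\varepsilon\sup_{z\in S}\|x-z\|.$$
Let $t\downarrow0$ and then $\theta\uparrow1$. □

The third proposition replaces the Lindelöf property when $S$ is not separable. Its proof adapts Lindenstrauss's construction of projections in reflexive spaces [18]. For $x\notin S$ and integers $k\ge2$, put
$$V_k(x):=\{z\in S\mid k\tau(x,z)\ge\mathrm d_S(x)\},\qquad W_k(x):=\mathrm{cl\,co}\,V_k(x).$$

**Proposition 3.5.** *Let $X$ be reflexive, let $S$ have the local-to-global property, and let $\delta>0$. Then there are $k\ge2$ and a finite set $F\subseteq S$ such that $W_k(x)\cap F_\delta\ne\emptyset$ for each $x\notin S$.*

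*Proof.* Suppose not. For each pair $(k,F)$, choose $x_{k,F}\notin S$ such that $W_{k,F}:=W_k(x_{k,F})$ misses $F_\delta$.

Starting from a singleton $Q_1$, construct increasing sequences of countable sets $Q_j\subseteq S$ and $H_j\subseteq\mathbb B^*$ as follows.

- $H_j$ contains a norming functional for each element of $Q_j-Q_j$.
- $Q_{j+1}$ contains $(Q_j+Q_j)/2$.
- If $W=S$, or $W=W_{k,F}$ with $F\subseteq Q_j$, then $W\cap Q_{j+1}$ is dense in $W$ for the topology of pointwise convergence on $H_j$.

The last requirement can be met because this topology has a countable base. Put $Q:=\bigcup Q_j$, $H:=\bigcup H_j$ and $S_0:=\mathrm{cl}\,Q$. Then $S_0$ is convex and weakly compact, and
$$\|a-b\|=\sup_{u\in H}\langle u,a-b\rangle\quad\text{for all }a,b\in S_0.\tag{3.2}$$

Let $W$ be $S$ or one of the sets $W_{k,F}$ with $F\subseteq Q$, and let $z\in W$. Points of $W\cap S_0$ approximate $z$ on each finite subset of $H$. By weak compactness, some point $Pz\in W\cap S_0$ agrees with $z$ on all of $H$. By (3.2), this point is unique in $S_0$, and the resulting map $P:S\to S_0$ is 1-Lipschitz. In particular, $P(W_{k,F})\subseteq W_{k,F}$ for $F\subseteq Q$.

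Choose finite sets $F^k$ increasing to $Q$, and let
$$U_k:=\{z\in S\mid\mathrm d_{F^k}(Pz)<\delta\}.$$
These sets form an increasing open cover of $S$, and $U_k$ misses $W_{k,F^k}$. Hence $\rho_{U_m}(x_{k,F^k})\le\mathrm d_S(x_{k,F^k})/k$ for $k\ge m$. No $U_m$ is controlling, contrary to Proposition 3.3. □

We now prove the main theorem. Statement (ii) is the form in which the covering argument behind Theorem 1.1 survives without compactness. Statement (iii) is the criterion (1.2).

**Theorem 3.6.** *Let $S$ be a nonempty bounded closed convex subset of a Banach space $X$. Consider the following statements:*

(i) *$S$ has the local-to-global property.*

(ii) *Each open cover of $S$ has a finite subfamily whose union is controlling.*

(iii) *For each $\delta>0$, there is a finite $F\subseteq S$ such that $F_\delta$ is controlling.*

(iv) *For each $\delta>0$, there is a finite $F\subseteq S$ such that each $f\in\mathcal F(S)$ satisfying $f\ge\alpha\mathrm d_S$ on $F+\delta\mathbb B$ for some $\alpha>0$ is globally sharp.*

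*Then the following assertions hold.*

(I) (ii) ⇒ (i), *and* (ii) ⇒ (iii) ⇔ (iv).

(II) *If $S$ is weakly compact, then* (iii) ⇒ (ii).

(III) *If $S$ is separable or $X$ is superreflexive, then* (i) ⇒ (ii).

*Proof.* (I) The implication (ii) ⇒ (i) follows from Proposition 3.3. For (ii) ⇒ (iii), cover $S$ by open balls of radius $\delta$. If $F_{\delta/2}$ is controlling, then $F$ satisfies (iv) by Lemma 2.3(i). Conversely, if $F$ satisfies (iv), then Lemma 2.2 allows us to take $f=\rho_{F_{3\delta}}$, so $F_{3\delta}$ is controlling.

(II) Let $\mathcal U$ be an open cover of $S$. For each $j$, choose a finite set $F^j\subseteq S$ such that $A^j:=(F^j)_{1/j}$ is controlling. The product $\Pi:=\prod_jF^j$ of these nonempty finite sets is compact.

For $p=(p_j)\in\Pi$, let $z_p\in S$ be a weak cluster point of $(p_j)$. Choose $U_p\in\mathcal U$ and $r_p>0$ with $S\cap\mathbb B(z_p,3r_p)\subseteq U_p$. By Mazur's theorem, there are integers $1/r_p\le m_p\le n_p$ such that
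$$\mathrm{co}\{p_j\mid m_p\le j\le n_p\}\cap\mathbb B(z_p,r_p)\ne\emptyset.\tag{3.3}$$
By compactness, there is a finite set $\Pi_0\subseteq\Pi$ such that each element of $\Pi$ agrees with some $p\in\Pi_0$ in its first $n_p$ entries. Put
$$n:=\max_{p\in\Pi_0}n_p,\qquad\eta:=\min_{p\in\Pi_0}r_p,\qquad E:=S\cap\bigcup_{p\in\Pi_0}\mathbb B(z_p,2r_p).$$

Let $w_j\in A^j$ for $j\le n$. There is $p\in\Pi_0$ with $\|w_j-p_j\|\le1/j$ for all $j\le n_p$. By (3.3), $\mathrm{co}\{w_1,\dots,w_n\}$ meets $E$. Apply Proposition 3.4 to the rule that assigns $A^j$ at step $j$, with $c$ the least of the $n$ constants. It follows that $E_\eta$ is controlling, and therefore so is the larger set $\bigcup_{p\in\Pi_0}U_p$.

(III) If $S$ is separable, each open cover has a countable subcover, and Proposition 3.3 applies to its partial unions.

Now let $X$ be superreflexive. By (II), it suffices to prove (iii). By Enflo's renorming theorem [10], we may assume that the norm is uniformly smooth. Let $J(s)$ be its derivative at $s\ne0$, and put $J(0):=0$. Fix $\delta>0$, take $k$ and $F=\{p_1,\dots,p_m\}$ from Proposition 3.5, and let $M:=\operatorname{diam}S$. Uniform smoothness gives $L>0$ such that
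$$\|s+v\|\le\|s\|+\langle J(s),v\rangle+\delta\quad\text{whenever }\|s\|\ge L,\ \|v\|\le M.\tag{3.4}$$
Choose an integer $N\ge(L+M)/\delta$, and put $n:=mN$.

We define a selection rule modeled on greedy convex approximation (cf. [9]). Each selected point receives a label in $\{1,\dots,m\}$. Given $w_1,\dots,w_{j-1}$, let $s_i$ be the sum of the vectors $w_l-p_i$ over the points $w_l$ with label $i$. Set
$$A(w_1,\dots,w_{j-1}):=\{w\in S\mid\langle J(s_i),w-p_i\rangle<2\delta\text{ for some }i\},$$
and label $w_j$ by the least such $i$.

For each $x\notin S$, the set $W_k(x)$ meets some $\mathbb B(p_i,\delta)$. Thus $V_k(x)$ is not contained in the closed convex set $\{w\mid\langle J(s_i),w-p_i\rangle\ge2\delta\}$. Hence each assigned set is controlling with constant $1/k$.

By (3.4), one update of $s_i$ produces a vector of norm at most $\max\{L+M,\|s_i\|+3\delta\}$. After $N$ updates, therefore,
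$$\|s_i\|\le L+M+3\delta N\le4\delta N.$$
In an admissible $n$-tuple some label $i$ occurs at least $N$ times, and the mean of the first $N$ points with this label lies in $\mathbb B(p_i,4\delta)$. Proposition 3.4, with $E=F_{4\delta}$ and $\eta=\delta$, shows that $F_{5\delta}$ is controlling. □

For convex bodies, the criterion can be read off the boundary, and reflexivity is enough for both directions. In the case of a unit ball, the resulting condition is related to the spear sets of [14].

**Theorem 3.7.** *A convex body $S$ in a reflexive space has the local-to-global property if and only if, for each $\delta>0$, there is a finite $F\subseteq S$ such that*
$$\{b\in\mathrm{bd}S\mid[b,z]\subseteq\mathrm{bd}S\text{ for some }z\in F_\delta\}\tag{3.5}$$
*is dense in $\mathrm{bd}S$.*

*Proof.* After a translation, $a\mathbb B\subseteq S\subseteq R\mathbb B$ for some $a,R>0$.

Suppose that (3.5) is dense, and let $b,z$ be as there. Supporting $S$ at $(b+z)/2$, we obtain $u$ with
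$$\sigma_S(u)=\langle u,b\rangle=\langle u,z\rangle=1,\qquad\|u\|\le1/a.\tag{3.6}$$
For $t>1$, this gives $\tau(tb,z)\ge a(t-1)\ge(a/R)\mathrm d_S(tb)$. Such points $tb$ are dense in $X\setminus S$, so $F_\delta$ is controlling. Theorem 3.6(I)–(II) proves sufficiency.

For necessity, take $k,F$ from Proposition 3.5. Since $X$ is reflexive, the Minkowski functional $\nu$ of $S$ is Fréchet differentiable on a dense subset of $X$. By homogeneity, the same holds on a dense subset of $\mathrm{bd}S$. Let $b$ be such a boundary point, with derivative $u$, so that $\sigma_S(u)=\langle u,b\rangle=1$.

Let $t>1$ and $z\in V_k(tb)$. By (2.1), there is $v$ with $\sigma_S(v)=\langle v,z\rangle=1$ and $\langle v,b\rangle>1/t$. Since $v\le\nu$,
$$\langle v-u,h\rangle\le\nu(b+h)-\nu(b)-\langle u,h\rangle+1-1/t\quad\text{for each }h\in X.$$
Given $\varepsilon>0$, it follows that $\|v-u\|\le\varepsilon$ for all such $v$ when $t$ is close to 1. Then $u\ge1-\varepsilon R$ on $V_k(tb)$, and hence on $W_k(tb)$. The latter set meets $F_\delta$, so $\sup_{F_\delta}u=1$. By weak compactness, this supremum is attained at some $z\in F_\delta$, and $[b,z]\subseteq\mathrm{bd}S$. □

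**Corollary 3.8.** *Let $S$ be a convex body with the local-to-global property in an infinite-dimensional reflexive space $X$.*

(i) *$S$ is neither strictly convex nor smooth.*

(ii) *If $X$ is a Hilbert space and $a\mathbb B\subseteq S\subseteq R\mathbb B$, then $R\ge\sqrt2\,a$. The constant $\sqrt2$ is best possible.*

*Proof.* (i) If $S$ were strictly convex, (3.5) would be contained in $F_\delta$, and $\mathrm{bd}S$ would be totally bounded. This is impossible.

Suppose that $S$ is smooth and, after a translation, that $a\mathbb B\subseteq S$ with $a>0$. Take $F$ for $\delta=a/2$. Choose $u$ vanishing on $F$ with $\sigma_S(u)=1$, and let $u$ attain this value at $b\in S$. Approximate $b$ by points $b_n$ of (3.5), with functionals $u_n$ as in (3.6). Then $\max_Fu_n\ge1/2$. A weak\* cluster point of $(u_n)$ supports $S$ at $b$ with value 1 and differs from $u$, a contradiction.

(ii) Take $b\in\mathrm{bd}S$ orthogonal to $F$. There are $b'\in\mathbb B(b,\delta)$, $p\in F$ and $z\in\mathbb B(p,\delta)$ with $[b',z]\subseteq\mathrm{bd}S$. Thus
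$$a\le\tfrac12\|b'+z\|\le\tfrac12\|b+p\|+\delta\le R/\sqrt2+\delta .$$
For equality, fix a unit vector $e$ and take $S=\{x\mid|\langle x,e\rangle|+\|x-\langle x,e\rangle e\|\le1\}$. Here $\mathbb B/\sqrt2\subseteq S\subseteq\mathbb B$, and (3.5) is all of $\mathrm{bd}S$ for $F=\{e,-e\}$. □

## 4. The local-to-global property for convex infinite optimization problems.

The results of section 3 transfer to problem (1.1) through the function $\hat f$, as in [16, Proposition 4.2].

**Proposition 4.1.** *$S$ satisfies Definition 3.1(a) if and only if every problem (1.1) with solution set $S$ that has the local property at each point of $S$ has the global property. It is enough to consider problems with $f=0$, $\Omega=X$ and affine constraints.*

*Proof.* Necessity holds because $\hat f\in\mathcal F(S)$. If Definition 3.1(a) fails, take $g$ from (3.1) and use its continuous affine minorants as constraints. The solution set is $S$, and $\hat f=g$. □

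### 4.1. Problems with pointwise constraints.

Let $(T,\mu)$ be a finite atomless measure space, and let $X=L_p(\mu;\mathbb R^d)$ with $1\le p<\infty$. A set $\Omega\subseteq X$ is *decomposable* if $1_Ex+1_{T\setminus E}x'\in\Omega$ for all $x,x'\in\Omega$ and all measurable $E$ (see [13]). Sets defined by constraints $x(t)\in C(t)$ a.e. have this property. When $\Omega$ is also bounded, closed and convex, the next theorem covers every nonempty solution set of a continuous linear objective over $\Omega$ under finitely many continuous linear equations.

**Theorem 4.2.** *In this space $X$, let $\Omega$ be bounded, closed, convex and decomposable. Let $\Lambda:X\to\mathbb R^k$ be continuous and linear, and suppose that $S=\{x\in\Omega\mid\Lambda x=b\}$ is nonempty. Then every nonempty open subset of $S$ is controlling. Consequently, a problem (1.1) with solution set $S$ has the global weak sharp minima property as soon as it has the local property at one point.*

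*Proof.* We begin with facial reduction (cf. [3]). If $b$ is not in the relative interior of $\Lambda(\Omega)$, there is $\xi$ such that $\langle\xi,\Lambda x-b\rangle$ is nonpositive and not identically zero on $\Omega$. Its zero set in $\Omega$ contains $S$. This zero set is decomposable, because the two functions obtained by exchanging $x$ and $x'$ on $E$ have sum $x+x'$. Replacing $\Omega$ by it lowers $\dim\Lambda(\Omega)$. We may therefore assume that $\Lambda(\Omega)$ contains a closed ball of radius $\eta>0$ about $b$ in its affine hull.

For $y\in\Omega\setminus S$, choose $y'\in\Omega$ with $\Lambda y'-b=-\eta(\Lambda y-b)/|\Lambda y-b|$. The segment $[y,y']$ meets $S$, and we obtain
$$\mathrm d_S(y)\le\kappa|\Lambda y-b|\quad\text{for each }y\in\Omega,\qquad\kappa:=\operatorname{diam}\Omega/\eta.\tag{4.1}$$

Let $A:=S\cap\mathbb B(z_0,\delta)$ with $z_0\in S$ and $\delta>0$, and choose $m$ with $m^{-1/p}\operatorname{diam}S\le\delta$. Fix $x\in X$, $w\in S$ and $\beta>\rho_A(x)$. Apply Lyapunov's convexity theorem [8] to the atomless vector measure
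$$E\mapsto\big(\Lambda(1_E(w-z_0)),\ \|1_E(w-z_0)\|^p\big).$$
It gives a partition $E_1,\dots,E_m$ of $T$ into sets of equal vector measure. Then $z_j:=z_0+1_{E_j}(w-z_0)\in A$.

For small $t>0$, (2.1) gives points $s_j\in S$ with $\|z_j+t(x-z_j)-s_j\|\le\beta t$. Applying $\Lambda$, we get $|\Lambda x-b|\le\|\Lambda\|\beta$. Put $y:=\sum_j1_{E_j}s_j\in\Omega$ and $x_t:=w+t(x-w)$. Since $z_j=w$ on $E_j$,
$$\|x_t-y\|\le m\beta t,\qquad|\Lambda y-b|\le(m+1)\|\Lambda\|\beta t.$$
By (4.1) and (2.1), $\tau(x,w)\le(m+\kappa(m+1)\|\Lambda\|)\beta$. As $w$ is arbitrary and $\rho_S=\mathrm d_S$, the set $A$ is controlling. The last assertion follows from Lemma 2.3(i). □

### 4.2. Limits of the characterization.

Our three constructions use the following lemma. Its first assertion is a form of Robinson's error bound [21].

**Lemma 4.3.** *Let $\Omega$ be a closed convex cone, and let $\phi_y$, $y\in Y$, be affine and $L$-Lipschitz with $\phi_y(0)\le-1$. Put $\Phi:=\sup_y\phi_y$, and suppose that $Z:=\{x\in\Omega\mid\Phi(x)\le0\}$ is bounded.*

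(i) *There is $\kappa>0$ with $\mathrm d_Z\le\kappa(\Phi_++\mathrm d_\Omega)$.*

(ii) *If $A\subseteq S\subseteq Z$, and $A$ contains $0$ and a zero of each $\phi_y$, then $\mathrm d_Z\le\kappa(1+L)\rho_A$.*

(iii) *Let $y_1,y_2,\dots$ be distinct indices. Replace each $\phi_{y_m}$ by $\phi_{y_m}/m$, and take $f=0$. The resulting problem (1.1) has solution set $Z$, and it has the local property at each $z\in Z$ with $\limsup_m\phi_{y_m}(z)<0$.*

*Proof.* (i) Let $Z\subseteq R\mathbb B$. For $x\in\Omega$, the point $x/(1+\Phi_+(x))$ lies in $Z$, within $R\Phi_+(x)$ of $x$. Hence $\mathrm d_Z\le R\Phi_++(1+RL)\mathrm d_\Omega$ on $X$.

(ii) Since $\mathrm T_S(0)\subseteq\Omega$, we have $\mathrm d_\Omega\le\tau(\cdot,0)$. If $z\in S$ and $\phi_y(z)=0$, then $\phi_y\le0$ on $z+\mathrm T_S(z)$, so $\phi_y\le L\tau(\cdot,z)$.

(iii) There are $m_0$ and a ball about $z$ on which $\phi_{y_m}<0$ for all $m>m_0$. On this ball, $\hat f\ge(\Phi_++\mathrm d_\Omega)/m_0$. Apply (i). □

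One might expect the finite sets in Theorem 3.6(iv) to yield, as $\delta\downarrow0$, a compact set on which it suffices to check the local property. This is false even in $\ell_2$.

**Theorem 4.4.** *Every infinite-dimensional separable Banach space contains a convex body $S$ with the following properties:*

(i) *$S$ has the local-to-global property.*

(ii) *For each $\sigma$-compact $K\subseteq S$, some problem (1.1) with solution set $S$ and countably many affine constraints has the local property at each point of $K$, but not the global property.*

*Proof.* By [19], $X$ has a biorthogonal sequence whose vectors have norm one and dense span, and whose functionals are uniformly bounded. These functionals tend to zero pointwise, hence uniformly on compact sets. Let $Y$ be the set of nonempty finite sequences in $\mathbb N$. Relabel the vector–functional pairs as
$$(e,s),\qquad(e_{jk},a_{jk})\quad(j,k\in\mathbb N),\qquad(v_y,w_y)\quad(y\in Y).$$
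Let $\Sigma:=(\mathbb N\cup\{\infty\})^{\mathbb N}$, a compact metrizable space. Regard $Y$ as a subset of $\Sigma$ by appending entries $\infty$. For $\beta\in\Sigma$, put
$$g_\beta(x):=\sum_{j:\,\beta_j<\infty}\frac{2^{-j}}{\beta_j}\big(a_{j\beta_j}(x)-2^{-j}\big),\qquad p_\beta:=e+\sum_{j:\,\beta_j<\infty}2^{-j}e_{j\beta_j}.$$
For fixed $x$, the map $\beta\mapsto g_\beta(x)$ is continuous. Define
$$\Omega:=\{x\mid\|x\|\le3s(x)\},\qquad\phi_y:=s+w_y+g_y-1,$$
and let $S$ be the feasible set. The $\phi_y$ have a common Lipschitz constant $L$, and $\phi_y(0)\le-1$.

Each $\beta$ is the limit of the distinct finite sequences $(\min\{\beta_j,n\})_{j\le n}$. Therefore
$$s+g_\beta\le1\quad\text{on }S,\quad\text{for each }\beta\in\Sigma.\tag{4.2}$$
Taking $\beta=(\infty,\infty,\dots)$ gives $S\subseteq3\mathbb B$. Moreover, $e/2$ is an interior point of $S$, so $S$ is a convex body.

We have $-1/3\le g_y(p_\beta)\le0$ and $g_\beta(p_\beta)=0$. Thus the points
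$$z_{\beta,y}:=p_\beta-g_y(p_\beta)v_y$$
lie in $S$, have norm at most $7/3$, and satisfy $\phi_y(z_{\beta,y})=0$. Also $z_{\beta,y}\to p_\beta\in S$ as $y\to\beta$.

(i) Let $(U_n)$ be an increasing open cover of $S$. Suppose that for each $n$ some $\phi_{y^n}$ has no zero in $U_n$. Along a subsequence, $y^n\to\beta$, and then $z_{\beta,y^n}\in U_n$ for large $n$. This is a contradiction. Hence some $U_n$ contains $0$ and a zero of each $\phi_y$. Apply Lemma 4.3(ii) and Proposition 3.3.

(ii) Write $K=\bigcup_jK_j$ with $K_j$ compact. Choose $\beta_j\in\mathbb N$ with $a_{j\beta_j}<2^{-j}$ on $K_j$, and put $y_m:=(\beta_1,\dots,\beta_m)$. Let $z\in K_j$, and let $\beta'$ be $\beta$ with its $j$th entry replaced by $\infty$. By (4.2),
$$\lim_m\phi_{y_m}(z)=s(z)+g_\beta(z)-1<s(z)+g_{\beta'}(z)-1\le0.$$
Thus the rescaled problem of Lemma 4.3(iii) has the local property on $K$.

The point $x_m:=z_{\beta,y_m}+\frac12v_{y_m}$ lies in $\Omega$ and violates only the constraint $y_m$, with $\phi_{y_m}(x_m)=1/2$. Hence $\mathrm d_S(x_m)\ge1/(2L)$, whereas $\hat f(x_m)=1/(2m)$. The global property fails. □

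The next theorem shows that weak compactness cannot be omitted in Theorem 3.6(II).

**Theorem 4.5.** *A Banach space is reflexive if and only if each nonempty bounded closed convex subset satisfying Theorem 3.6(iii) has the local-to-global property.*

*Proof.* Necessity follows from Theorem 3.6. Let $X$ be nonreflexive. By the theorem of Singer and Pełczyński [20, 22], there are a bounded basic sequence $(x_i)$ and $s\in X^*$ with $s(x_i)=1$ for all $i$. Split $(x_i)$ into two infinite subsequences $(p_m)$ and $(v_n)$. Extend their coefficient functionals to uniformly bounded functionals $a_m,w_n\in X^*$.

Let $\Omega$ be the closed convex cone generated by the $x_i$. Each $x\in\Omega$ has nonnegative coefficients with sum $s(x)$. Put
$$g:=\sum_m2^{-m}a_m,\qquad\phi_0:=s-1,\qquad\phi_n:=s-g+w_n-1\quad(n\in\mathbb N).$$
The feasible set $S$ is bounded, and Lemma 4.3 applies. The point $(2^mp_m+v_n)/(2^m+1)$ lies in $S$ and is a zero of $\phi_0$ and $\phi_n$. Its distance from $p_m\in S$ is at most $2^{1-m}\sup_i\|x_i\|$. By Lemma 4.3(ii), for each $\delta>0$ the set $\{0,p_m\}_\delta$ is controlling when $m$ is large.

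For $z\in S$, we have $\lim_n\phi_n(z)=s(z)-g(z)-1\le0$. Equality would force $s(z)=1$, $g(z)=0$ and $w_n(z)=\phi_n(z)\le0$ for all $n$. All coefficients of $z$ would then vanish, contradicting $s(z)=1$. Hence the problem with constraints $\phi_0$ and $\phi_n/n$ has the local property at every point of $S$. However, $\hat f(v_n)=1/n$, while $\phi_n(v_n)=1$ gives $\mathrm d_S(v_n)\ge1/L$. □

Finally, superreflexivity cannot be weakened to reflexivity in Theorem 3.6(III). The compact family used below is in the spirit of the weakly compact sets of Benyamini and Starbird [2].

**Theorem 4.6.** *Some nonseparable reflexive space contains a bounded closed convex set that has the local-to-global property and fails Theorem 3.6(iii).*

*Proof.* *Step 1: the space and the set.* Let $\Gamma$ be an infinite maximal almost disjoint family of infinite subsets of $\mathbb N$ that covers $\mathbb N$. Thus distinct members have finite intersection, and each sequence in $\mathbb N$ has infinitely many terms in one member. Put $\Gamma_i:=\{\gamma\in\Gamma\mid i\in\gamma\}$ and
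$$\mathcal G:=\{G\subseteq\Gamma\mid G\subseteq\Gamma_i\text{ and }|G|\le i\text{ for some }i\}.$$
This family is closed under taking subsets. Its members containing two given distinct elements $\gamma,\gamma'$ have bounded cardinality, since $\gamma\cap\gamma'$ is finite. Hence $\mathcal G$ is compact in $\{0,1\}^\Gamma$.

Define $\chi_\gamma\in C(\mathcal G)$ by $\chi_\gamma(G):=1_G(\gamma)$, and let $e_\gamma$ be the unit vectors of $\ell_2(\Gamma)$. Along any sequence of distinct indices, $\chi_\gamma\to0$ pointwise, hence weakly. The pairs $(e_\gamma,\chi_\gamma)$ therefore form a relatively weakly compact set. By [7], such a set lies in the image of the unit ball of a reflexive space under a bounded operator. We obtain a reflexive space $X_0$, vectors $b_\gamma$ in its unit ball, and bounded operators with $J_1b_\gamma=e_\gamma$ and $J_2b_\gamma=\chi_\gamma$. We may assume that the $b_\gamma$ have dense span.

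Write $a(G):=\sum_{\gamma\in G}a_\gamma$. Then $(J_1\xi)(G)=(J_2\xi)(G)$ for $\xi\in X_0$ and $G\in\mathcal G$. Let $X$ be the $\ell_2$-sum of $X_0$, $\ell_2(\Gamma)$, $\ell_2$ and $\mathbb R$. For $x=(\xi,a,w,s)$, put $u_i(x):=4w_i-3s$, and define
$$\begin{aligned}
\Omega&:=\{x\mid0\le a\le J_1\xi,\ \|w\|\le s\},\\
Z&:=\{x\in\Omega\mid\|\xi\|+s\le2\},\\
S&:=\{x\in Z\mid a(\Gamma)\le1,\ \ u_i(x)+a(\Gamma_i)\le1\text{ for each }i\}.
\end{aligned}$$
The sets $Z$ and $S$ are bounded, closed and convex. Note that $\|u_i\|=5$, and that $u_i+u_j\le(4\sqrt2-6)s\le0$ on $\Omega$ for $i\ne j$. The points $0$, $p:=(0,0,0,2)$ and $z_\gamma:=(b_\gamma,e_\gamma,0,0)$ belong to $S$.

*Step 2: the local-to-global property.* We claim that there is $C>0$ such that each $x\in X$ admits an index $i(x)$ with
$$\mathrm d_S(x)\le C\rho_{\{0,p,z_\gamma\}}(x)\quad\text{for each }\gamma\in\Gamma_{i(x)}.\tag{4.3}$$

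We use the following truncation. If $h\ge0$ is square summable and $\sum h>1$, choose $t>0$ with $\sum(h-t)_+=1$, and put $v:=\min\{h,t\}$. Then $\sum(h-v)=1$ and $t\le\|v\|$. Raising any one entry of $v$ to $t$ gives a vector $v'$ with
$$0\le v'\le t,\qquad\|v'\|\le2\|v\|,\qquad\langle v',h\rangle-t\ge\|v\|^2.\tag{4.4}$$

Let $x^1$ be a nearest point to $x$ in $Z$. Apply Lemma 4.3(ii) to the constraints $\langle\xi^*,\xi\rangle+s-2\le0$, $\|\xi^*\|\le1$, all of which are active at $p$. This gives $\|x-x^1\|\le C_0\rho_{\{0,p\}}(x)$, with $C_0$ independent of $x$.

If $x^1$ satisfies $a(\Gamma)\le1$, put $x^2:=x^1$. Otherwise obtain $x^2$ by replacing $h=a$ with $h-v$. For any $\gamma$, raise the entry $v_\gamma$. The functional $\langle v',a\rangle$ is at most $t$ on $S$ and equals $t$ at $z_\gamma$. By (4.4) and (2.1), $\|x^1-x^2\|\le2\tau(x^1,z_\gamma)$.

If $x^2\in S$, put $x^3:=x^2$ and $i(x):=1$. Otherwise $x^2$ violates the constraint with some index $i=:i(x)$. Then $u_i(x^2)>0$, and $u_j(x^2)<0$ for $j\ne i$. Truncate $h=(u_i(x^2),a|_{\Gamma_i})$, and call the first entry of $v$ by $v_*$. Decrease $w_i$ by $v_*/4$, and decrease $a_\gamma$ by $v_\gamma$ for $\gamma\in\Gamma_i$. The new $w_i$ is at least $3s/4\ge0$, so the resulting point $x^3$ lies in $S$.

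For $\gamma\in\Gamma_i$, raise the entry $v_\gamma$ and consider the functional $\langle v',(u_i,a|_{\Gamma_i})\rangle$. It has norm at most $10\|v\|$ and equals $t$ at $z_\gamma$. It is at most $t$ on $S$: use constraint $i$ where $u_i\ge0$, and $a(\Gamma)\le1$ elsewhere. Hence $\|x^2-x^3\|\le10\tau(x^2,z_\gamma)$. Since $\tau(\cdot,z_\gamma)$ is 1-Lipschitz, the three estimates give (4.3).

Suppose that an increasing open cover $(U_n)$ has no controlling member. Choose $x_n$ with $\rho_{U_n}(x_n)<\mathrm d_S(x_n)/n$. Some $\gamma$ contains $i(x_n)$ for infinitely many $n$, and $\{0,p,z_\gamma\}\subseteq U_n$ for large $n$. This contradicts (4.3), so Proposition 3.3 applies.

*Step 3: failure of the criterion.* Fix $\delta>0$ with $2\delta(1+\|J_2\|)<1$, and let $F\subseteq S$ be finite. For some finite $\Gamma'\subseteq\Gamma$, each point of $F$ is within $\delta$ of a point with $\xi\in\operatorname{span}\{b_\gamma\mid\gamma\in\Gamma'\}$ and finitely supported $w$. Infinitely many $i$ lie outside $\bigcup\Gamma'$. For all large such $i$, each $z=(\xi,a,w,s)\in F_\delta$ satisfies
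$$u_i(z)\le|w_i|\le2\delta,\qquad a(G)\le2\delta\|J_2\|\quad\text{if }G\subseteq\Gamma_i,\ |G|\le i.\tag{4.5}$$

Let $\bar x_i:=(0,0,2f_i,2)$, where $f_i$ is the $i$th unit vector of $\ell_2$. This point satisfies every constraint defining $S$ except the one with index $i$. Since $u_i(\bar x_i)=2$, we have $\mathrm d_S(\bar x_i)\ge1/5$.

Let $z\in F_\delta$. If constraint $i$ is inactive at $z$, then $\tau(\bar x_i,z)=0$. If it is active, (4.5) shows that $a$ has more than $i$ positive entries in $\Gamma_i$. The point $z+t(\bar x_i-z)$ then violates only constraint $i$, by the amount $t$. For small $t$, decreasing $i$ of these entries by $t/i$ each returns it to $S$. Thus $\tau(\bar x_i,z)\le i^{-1/2}$.

It follows that $\rho_{F_\delta}(\bar x_i)\le i^{-1/2}$ for infinitely many $i$, so $F_\delta$ is not controlling. By Theorem 3.6, $S$ is not separable. □
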